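\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CT}{\mathit{CT}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}_2}

\title{An Elementary Implementation of Bounded Mediators\\ with Asynchronous Cheap Talk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abraham, Dolev, Geffner, and Halpern showed that $n>4k+4t$ players with
private asynchronous channels can replace a mediator by cheap talk, keeping
the same set of outcomes and preserving $(k,t)$-robustness, provided that
the mediator is given by a circuit and communication with it is bounded.
The known proof uses a general simulation theorem, which is itself built on
asynchronous multiparty computation. We give a proof from first principles,
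using counting and one-time pads. For mediators that ignore empty turns,
the players send $O(n^2(n+N))$ messages in expectation when all follow our
protocol, where $N$ bounds the number of messages in the mediator game.
For a circuit of size $c$, this is $O(nNc)$ whenever $N,c\ge n$.
The messages themselves are exponentially long.
\end{abstract}

\section{Introduction}

Many coordination problems disappear if there is someone whom everybody
trusts. Bidders who will not show each other their bids, for instance, can
hand them to an auctioneer. Cryptographers ask when such a \emph{mediator}
can be replaced by a protocol that withstands malicious participants. Game
theorists ask when it can be replaced by \emph{cheap talk} among the
players without giving anyone a reason to deviate. Abraham, Dolev, Gonen,
and Halpern \cite{ADGH06} joined the two questions in the notion of a
\emph{$(k,t)$-robust} equilibrium, which withstands $k$ rational and $t$
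arbitrary deviators. For $n$ players in an asynchronous system, the
following is known.
\begin{itemize}
\item[R1.] If $n>4f$, every function on a finite domain can be computed
securely despite $f$ malicious players. This is due to Ben-Or, Canetti, and
Goldreich \cite{BCG} (BCG below).
\item[R2.] If $n>4f$, bounded interactions with a mediator can be simulated
so that, with up to $f$ malicious players, no outcome is added or lost.
This is due to Geffner and Halpern \cite{GH} (GH below).
\item[R3.] If $n>4k+4t$, a $(k,t)$-robust equilibrium with a bounded
mediator can be implemented by a $(k,t)$-robust equilibrium with cheap
talk, without knowing the utilities. This is the main theorem of Abraham,
Dolev, Geffner, and Halpern \cite[Theorem~4.1]{ADGH} (ADGH below).
\end{itemize}
The threshold in R3 is tight \cite{GHlower}. The proof of R3 invokes R2.
The proof of R2 needs the components of R1, among them consensus,
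verifiable secret sharing with polynomials, agreement on a core set, and
circuit computation. We know of no other proof of R3, and later work
\cite{GHseq} builds on this one.

Here we prove R3 without using R1, R2, or any other earlier theorem.
Put $f=k+t$. Three observations keep the proof short.

First, call every set of $n-f$ players a \emph{committee}. If $n>4f$, then
any two committees have $f+1$ honest members in common, and some committee
is entirely honest. So a secret can be stored as a sum with one term for
each committee. No term can be forged, and one term stays hidden.

Second, the mediator is a finite automaton. If its state and its input are
written as unit vectors, then a transition is a linear function of their
tensor product. One multiplication therefore replaces the evaluation of the
circuit. The masks for that multiplication can come from the player who
supplies the input, even if that player cheats, so the multiplication needs
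no setup and no agreement of its own.

Third, R3 needs less than R2. We must show that deviators gain no new
outcomes, but old outcomes need to be recovered only when nobody deviates.
That is easy if each player routes its dealings with the mediator through
messages to itself, since the scheduler can then release them one at a time.

For \emph{responsive} mediators, the class for which GH bound the number of
messages, we obtain $O(n^2(n+N))$ messages in expectation when all players
follow the protocol. Here $N$ bounds the number of messages in the mediator
game. Section~\ref{sec:main} compares this with the bound stated by ADGH.
The price of simplicity is that messages are exponentially long; R3 counts
messages and does not restrict their length. We do not treat the variants
of R3 in ADGH that allow error or use punishment.

Many ingredients are borrowed. The plan of having each player run its own
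strategy while all jointly run the mediator is that of GH, and signaling to
the scheduler by messages to oneself is from ADGH. Sharing among committees
is replicated secret sharing \cite{ISN}. It was used for simple synchronous
protocols by Beaver and Wool \cite{BW} and Maurer \cite{Maurer}; see
\cite{KSR,CP} for related asynchronous protocols. Automata with shared unit
vectors appear in \cite{DGL}. Our agreement protocol combines ideas of
Ben-Or \cite{BenOr}, Bracha \cite{Bracha}, and Most\'efaoui, Moumen, and
Raynal \cite{MMR} with the binding property of \cite{ABY} and the coin of
\cite[Chapter~14]{AW}. We pass from bits to sets in the manner of Turpin
and Coan \cite{TC}. Everything that we use is proved below.

\section{Definitions}

We use the model of ADGH and GH.

{\bf Games and schedulers:}
The \emph{underlying game} $\Gamma$ is a normal-form Bayesian game with
players $1,\dots,n$, a set $\mathcal T$ of type profiles with a common
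prior, a set $A$ of action profiles, and utilities $u_i$. Expected
utilities are taken to be finite.

An asynchronous extension of $\Gamma$ proceeds in \emph{turns}. In each
turn, a \emph{scheduler} picks an agent and delivers to it some of the
messages in transit to it. The turn is \emph{empty} if none is delivered.
The agent sees the senders and contents, and then sends finitely many
messages simultaneously. A player may also make its one move in $\Gamma$.
Channels are private (see \cite[Section~6.1]{ADGH} and
\cite[Section~2]{GH}): besides its own choices, the scheduler sees only the
\emph{pattern}, that is, how many messages go to each recipient in each
turn. It refers to a message by its position on its channel.

Schedulers may randomize, and must be \emph{fair}: whatever the agents do,
with probability 1 every message is delivered and every agent has
infinitely many turns. (An agent that has halted does nothing in its
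turns.) An example is \emph{round robin}, which visits the agents
cyclically and delivers everything. We describe our schedulers only on the
patterns that they expect. On seeing any other, they switch to round robin.

In the \emph{mediator game} $\Gamma_d$, the agents are the players and a
mediator, and messages come from a finite set $M$. We fix a profile
$\vec\sigma+\sigma_d$ in which the players write only to the mediator and
the mediator only to the players. The mediator never deviates. A deviating
player may write to anyone, including itself. In the \emph{cheap-talk game}
$\Gamma_{\CT}$ there is no mediator, messages are finite strings, and each
player may write to any player, including itself.

{\bf Players who never move:}
In the \emph{default-move approach}, such a player is assigned a move that
depends on its type, the same in both games. In the \emph{AH approach}
\cite{AH}, its strategy includes a \emph{will}, which chooses a move as a
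function of its infinite local history.

{\bf Implementation:}
A strategy profile and a scheduler determine an \emph{outcome}, a map
$\mathcal T\to\Delta(A)$. For a set $C$ of players, let $\Out_d(C)$ be the
set of outcomes of $\Gamma_d$ that arise when the agents outside $C$ follow
$\vec\sigma+\sigma_d$, as the strategies of $C$ and the scheduler vary.
Given a profile $\vec\sigma_{\CT}$ in $\Gamma_{\CT}$, define
$\Out_{\CT}(C)$ likewise. Then $\vec\sigma_{\CT}$ \emph{implements}
$\vec\sigma+\sigma_d$ if $\Out_{\CT}(\emptyset)=\Out_d(\emptyset)$.

\section{Solution concepts}

Let $u_i(\vec\pi,\sigma_e,\vec x_K)$ be the expected utility of $i$ under
profile $\vec\pi$ and scheduler $\sigma_e$, given that the players in $K$
have types $\vec x_K$. It is a linear function of the outcome.

\begin{definition}
A profile $\vec\pi$ is \emph{$(k,t)$-robust} (resp., \emph{strongly
$(k,t)$-robust}) if the following hold for every scheduler $\sigma_e$, type
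profile $\vec x$, set $T$ with $|T|\le t$, and strategies $\vec\tau_T$.
\begin{itemize}
\item \emph{Immunity:} for all $i\notin T$,
$u_i((\vec\pi_{-T},\vec\tau_T),\sigma_e,\vec x_T)\ge
u_i(\vec\pi,\sigma_e,\vec x_T)$.
\item \emph{Resilience:} for every $K$ disjoint from $T$ with
$1\le|K|\le k$ and all $\vec\tau_K$,
\[
u_i((\vec\pi_{-(K\cup T)},\vec\tau_K,\vec\tau_T),\sigma_e,\vec x_K)\le
u_i((\vec\pi_{-T},\vec\tau_T),\sigma_e,\vec x_K)
\]
for some (resp., all) $i\in K$.
\end{itemize}
\end{definition}

\section{Main theorem: formal statement}\label{sec:main}

We make the two standing assumptions of ADGH. First, in every history of
$\Gamma_d$, the agents that follow $\vec\sigma+\sigma_d$ send at most $N$
messages. Second, $\sigma_d$ is given by an arithmetic circuit with at most
$c$ gates over a finite field. From the second assumption we use only that
the mediator has finite memory, and that its randomness in each turn is a
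uniform element of a finite set $\Omega$. The players' strategies may be
arbitrarily complicated.

Following GH, call $\sigma_d$ \emph{responsive} if, after its first turn,
it ignores empty turns: it sends nothing in them and does not remember
them. Write $\Gamma_d(\vec u')$ and $\Gamma_{\CT}(\vec u')$ for the two
games with the utilities replaced by $\vec u'$.

\begin{theorem}\label{thm:main}
Let $\vec\sigma+\sigma_d$ satisfy the two standing assumptions, and let
$n>4k+4t$. With either the default-move approach or the AH approach, there
is a profile $\vec\sigma_{\CT}$ in $\Gamma_{\CT}$, independent of the
utilities, with the following properties.
\begin{itemize}
\item[(a)] $\vec\sigma_{\CT}$ implements $\vec\sigma+\sigma_d$.
\item[(b)] For all $\vec u'$, if $\vec\sigma+\sigma_d$ is (strongly)
$(k,t)$-robust in $\Gamma_d(\vec u')$, then $\vec\sigma_{\CT}$ is
(strongly) $(k,t)$-robust in $\Gamma_{\CT}(\vec u')$.
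\item[(c)] If $\sigma_d$ is responsive, then for every scheduler and type
profile, the expected number of messages in a history of $\vec\sigma_{\CT}$
is $O(n^2(n+N))$. In particular, it is $O(nNc)$ if $N,c\ge n$.
\end{itemize}
\end{theorem}

Parts (a) and (b) are as in ADGH. The 2018 statement of ADGH gives the
bound $O(nNc)$ with no qualification, and we do not prove it in that form.
Their proof bounds the expected number of messages by appeal to GH, whose
bound assumes a responsive mediator and is polynomial in $n$ and $N$ and
linear in $c$ \cite[Theorem~2]{GH}. (GH conjecture that there is no bound
for general mediators.) Part (c) gives such a bound for all $N$ and $c$.
The condition $N,c\ge n$ holds, for example, if the mediator writes to
every player and the circuit has an output gate for each.

\section{Running an automaton in secret}\label{sec:auto}

Let $f=k+t$, so that $n-3f\ge f+1$. Fix a set $C$ of at most $f$ players,
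and call the others \emph{honest}.

The protocols of this section run concurrently. Messages are tagged with
their purpose and kept until needed. Only one well-formed message for each
sender and tag counts, and ties are broken in a fixed order. In this
section, a player processes its messages to itself at once, without sending
them.

We twice use a device of Bracha. To \emph{endorse} a statement is to send
it to everyone, which a player does at most once. A player endorses a
statement when instructed to, and also when $f+1$ players have endorsed it.
It \emph{accepts} the statement when $2f+1$ have. Two facts are immediate.
\begin{itemize}
\item[E1.] If an honest player accepts a statement, some honest player was
instructed to endorse it.
\item[E2.] If $f+1$ honest players endorse a statement, and in particular
if one accepts it, then all honest players eventually accept it.
\end{itemize}

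\subsection{Agreeing on a bit}

Each player holds a bit $v$, initially its \emph{vote}. Round $r=1,2,\dots$
is as follows.
\begin{enumerate}
\item Endorse $(r,v)$. Let $B$ be the growing set of bits $b$ for which you
have accepted $(r,b)$.
\item When $B$ is nonempty, send everyone one bit from $B$. Wait to collect
bits lying in $B$ from $n-f$ players, and let $V$ be the set of their values.
\item Send everyone $V$. Wait to collect nonempty subsets of $B$ from $n-f$
players. If all equal $\{b\}$, \emph{decide} $b$. If at least $f+1$ equal
$\{b\}$, set $v=b$; if there is no such $b$, set $v$ to your coin.
\end{enumerate}
After its first decision, a player runs one more round and then only
continues to relay endorsements. In odd rounds the coin is a private fair
toss. In even rounds, each player attaches to its step~2 message a
\emph{flag}, equal to 1 with probability $1/(2n)$. It attaches to its
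step~3 message the OR of the $n-f$ flags that it collected, and its coin is
the OR of the $n-f$ attachments that it collects in step~3. The flags serve
only to reduce the number of messages.

\begin{lemma}\label{lem:agree}
\begin{itemize}
\item[(a)] All honest decisions are equal, and the bit decided has been
voted by an honest player.
\item[(b)] If all honest players vote, then with probability 1 they all decide.
\item[(c)] If $C=\emptyset$, the expected number of messages is $O(n^2)$.
If also all votes are equal, at most $8n^2$ messages are sent.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the moment when an honest player first completes the wait in
step~3 of round $r$. By then $n-2f\ge2f+1$ honest players have sent their
step~2 bits, so we can fix at that moment a bit $b_r$ sent by $f+1$ of
them. A player misses only $f$ senders, so every honest $V$ contains $b_r$.
Hence only $b_r$ can be decided in round $r$, and an honest player that
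ends the round without using its coin has $v=b_r$.

(a) As long as all honest players that have entered a round did so with
$v=b$, all that complete it decide $b$ and keep $v=b$, by E1. By induction
on rounds, this gives the second claim. Let $r$ be the least round with an
honest decision. Then $n-2f$ honest players sent $\{b_r\}$, and every
honest player that completes the round collects at least $n-3f\ge f+1$ of
these sets. So it sets $v=b_r$, and decides $b_r$ in each later round that
it completes.

(b) If all honest players enter a round, all complete it. Indeed, $f+1$ of
them endorse the same bit, so by E2 their sets $B$ become nonempty and
equal, and then every honest message qualifies. Nobody stops before
completing the round after the least round with a decision, so it suffices
that one honest player decide. Call round $r$ \emph{lucky} if all honest
coins equal $b_r$. Every honest player that completes the next round then
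decides. In an odd round, no coin is used before $b_r$ is fixed, and we may
imagine all of them tossed at that moment. So each odd round is lucky with
probability at least $2^{-n}$, given the past.

(c) Let $r$ be even, and consider again the moment when $b_r$ is fixed.
Take $n-f$ players that have sent their step~3 messages. Call a flag
\emph{common} if at least $f+1$ of them collected it. Each of them missed
$f$ flags, and a flag that is not common was missed by at least $n-2f$ of
them. So at most $f(n-f)/(n-2f)\le2f<n/2$ flags are not common. Every
common flag enters the OR that defines each player's coin.

Up to this moment, the flags of round $r$ have affected only the contents
of messages. They are therefore independent of $b_r$ and of which flags are
common. With probability at least $1/2$ all flags are 0, and then all coins
are 0. With probability at least $1-e^{-1/4}>1/5$ some common flag is 1,
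and then all coins are 1. So each even round is lucky with conditional
probability at least $1/5$, and the expected number of rounds is $O(1)$.
A round takes at most $4n^2$ messages, and with equal votes there are at
most two rounds.
\end{proof}

\subsection{Dealing to committees}

Recall that a \emph{committee} is any set of $n-f$ players. In its $\ell$th
\emph{dealing}, which has \emph{label} $(j,\ell)$, player $j$ distributes a
\emph{packet} $\pi_Q$ to each committee $Q$, as follows.
\begin{enumerate}
\item Player $j$ sends each player $i$, in one message, the packets of the
committees containing $i$.
\item Player $i$ forwards to each $i'$, in one message, the packets of the
committees containing both.
\item When $n-f$ players have forwarded packets that all agree with its
own, $i$ sends OK to everyone.
\item When $n-f$ players have sent it OK, $i$ endorses the label.
\item For each $Q\ni i$, player $i$ \emph{adopts} a value of $\pi_Q$ once
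$f+1$ members of $Q$ have both forwarded that value and sent OK.
\end{enumerate}
Rules 4 and 5 apply even if $i$ has heard nothing from $j$. A dealing takes
$O(n^2)$ messages.

\begin{lemma}\label{lem:deal}
Once an honest player accepts a label, the histories of the honest players
determine a value $\pi_Q$ for each $Q$. Every honest member of $Q$
eventually adopts this value, and no other. If the dealer is honest, these
are the values that it dealt, and all its dealings are accepted.
\end{lemma}

\begin{proof}
Suppose that two honest members of $Q$ send OK. Their two sets of
forwarders have at least $n-3f>f$ common members in $Q$. One of these is
honest and forwarded the same packet to both. So all honest members of $Q$
that send OK received the same packet $\pi_Q$, and no other value can be
adopted. If the label is accepted, then by E1 some honest player received
$n-f$ OKs. At least $n-3f\ge f+1$ came from honest members of $Q$, and
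these suffice for adoption. If the dealer is honest, all honest players
send OK and endorse the label.
\end{proof}

Next, the players put the dealings in a common order. Each keeps a
\emph{log} of labels, initially empty. A label $(j,\ell)$, logged or not,
is \emph{available} to a player that has accepted it, provided that
$\ell=1$ or $(j,\ell-1)$ is in that player's log. Each player goes through
stages $p=1,2,\dots$.
\begin{enumerate}
\item Wait until at least $p$ labels are available. Send everyone the set
of available labels.
\item Wait until $n-f$ players have sent the same set in this stage, or
more than $p$ labels are available. In a new instance of the agreement
protocol, vote 1 if the former holds, and 0 otherwise. Wait for the decision.
\item If it is 1, wait until $2f+1$ players have sent the same set in this
stage. Append the new labels of that set to the log in lexicographic order.
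\end{enumerate}

\begin{lemma}\label{lem:log}
The honest logs are prefixes of a single sequence, \emph{the log}. A label
enters it only after an honest player has accepted the label, and each
dealer's labels enter in order. With probability 1, every entry reaches
every honest log, and every label dealt by an honest player is logged.
\end{lemma}

\begin{proof}
If stage $p$ decides 1, some honest player received the same set from $n-f$
players. At least $2f+1$ of them are honest, and at most $2f$ players can
send anyone a different set. So every honest player that reaches step~3
appends this set. Its labels were available to an honest player in step~1.
This proves the first two sentences.

Suppose that all honest players reach stage $p$. Let $D_p$ consist of the
labels $(j,\ell)$ that are ever accepted by honest players and for which
$\ell=1$ or $(j,\ell-1)$ was logged before stage $p$. The labels available
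to an honest player in stage $p$ lie in $D_p$, and by E2 all of $D_p$
becomes available if it waits long enough. If $|D_p|<p$, all honest players
remain at step~1. If $|D_p|>p$, all vote, and so complete the stage with
probability 1. If $|D_p|=p$, all send $D_p$ and vote 1, so all complete the
stage and all of $D_p$ is logged.

We claim that every label in $\bigcup_pD_p$ is logged. If the players
remain in stage $1$, then $D_1$ is empty. If they remain in stage $p>1$,
then $D_{p-1}\subseteq D_p$ and $p-1\le|D_{p-1}|\le|D_p|\le p-1$, so all of
$D_p$ was logged by the end of stage $p-1$. Suppose that they complete
every stage. At most one label for each dealer is in $D_p$ but not yet
logged, and $|D_p|\ge p$, so infinitely many stages decide 1. A label in
$\bigcup_pD_p$ belongs to every honest player's set in all sufficiently
late stages, so it is logged. This proves the claim. The statement about
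honest dealers follows by induction on $\ell$.
\end{proof}

\subsection{Computing a transition}

Fix an automaton with a finite set $S$ of states and a finite set $R$ of
\emph{requests}. Given a state, a player $j$, and a request from $j$, it
produces a new state and, for each player, an output string of fixed length.

Vectors are over $\F$. A vector $s$ is \emph{shared} if $s=\sum_Qs_Q$ and
the honest members of each committee $Q$ hold $s_Q$. A linear map can be
applied to a shared vector share by share. If the honest members of
$P\cap Q$ hold a value, where $P$ and $Q$ are committees, they can
\emph{hand} it to any player. Each sends it, and the recipient takes the
value that comes from $f+1$ members of $P\cap Q$. This works because at
least $n-3f\ge f+1$ members are honest and at most $f$ are not. To
\emph{open} a shared vector to a player, each committee hands that player
its share.

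The players keep the state as a shared unit vector $s\in\F^S$, beginning
with a fixed sharing of the initial state. To \emph{submit} a request, a
player writes it as a unit vector $y\in\F^R$, chooses a uniformly random
decomposition $y=\sum_Qy_Q$, and deals the packets
\[
\pi_Q=\bigl(y_Q,\ (m_{PQ})_P\bigr).
\]
Here $P$ ranges over committees, and the \emph{masks}
$m_{PQ}\in\F^{(S\sqcup R)\times R}$ are uniform and independent. A
dishonest dealer's $y$ and masks may be arbitrary. The players process the
log in order, doing the following for each entry.
\begin{enumerate}
\item For all $P$ and $Q$, the members of $P\cap Q$ hand
\[
z_{PQ}=(s_P,y_P)\otimes y_Q+m_{PQ}
\]
to the members of $P$. These compute $w_P=\sum_Q(z_{PQ}+m_{QP})$. Each mask
occurs twice in $\sum_Pw_P$, so the $w_P$ are shares of $(s,y)\otimes y$.
\item Open to everyone the off-diagonal entries of $y\otimes y$ and the sum
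of the entries of $y$. The former are all 0 and the latter is 1 exactly
when $y$ is a unit vector. If it is not, skip this entry.
\item Now $s\otimes y$ is the unit vector of the pair (state, request), so
every vector-valued function of that pair is linear in $s\otimes y$.
Compute shares of the new $s$ and of the outputs, and open each player's
output to that player.
\end{enumerate}
Each step takes one message from each player to each other player. By
Lemmas~\ref{lem:deal} and~\ref{lem:log} and induction on the log, with
probability 1 \emph{the automaton is run on the logged requests, these
include each honest player's requests in order, and each honest player
obtains all its outputs}. If $C=\emptyset$ and at most $L$ requests are
submitted, then messages are sent in at most $L$ stages. The expected total
number of messages is then $O(n^2L)$, by Lemma~\ref{lem:agree}(c).

It remains to prove secrecy. Fix a committee $H$ disjoint from $C$. Call
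the values $s_H$, $z_{HQ}$, $w_H$, and the packets $\pi_H$ of honest
dealers, \emph{internal}. A \emph{blind run} is a run with three changes.
\begin{itemize}
\item[(i)] In each opening, the share of $H$ is replaced by the correct
result plus the sum of the other shares. The correct result is calculated
directly from the honest players' requests and the other dealers' packets.
\item[(ii)] If the dealer is honest, each $z_{PH}$ with $P\ne H$ is
replaced by a fresh uniform vector.
\item[(iii)] An honest dealer chooses $\pi_Q$ uniformly and independently
for $Q\ne H$, and sets $\pi_H=0$.
\end{itemize}
The vectors in (ii) are drawn when the entry is first logged, so the sum in
(i) is defined when it is needed. In a blind run, the honest requests are
used only to calculate the automaton's outputs. The lemmas above still
apply, and honest players still agree on every value that they hand over,
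so all entries are still processed.

\begin{lemma}\label{lem:blind}
Let the honest players choose their requests in any way from their private
data and earlier outputs. Whatever $C$ and the scheduler do, a run and a
blind run have the same distribution once internal values are erased.
\end{lemma}

\begin{proof}
Make the changes one at a time. Change (i) alters nothing, since the shares
already sum to the correct result.

Internal values travel only between honest players. They are compared only
with copies from members of $H$, and these copies always agree. So after
(i), they influence the rest of the run only through the $z_{PH}$ with
$P\ne H$, and only when the dealer is honest. In that case the uniform mask
$m_{PH}$ influences nothing that is not internal, except through
$z_{PH}=(s_P,y_P)\otimes y_H+m_{PH}$. So $z_{PH}$ is uniform and
independent of the non-internal past and of the requests, and (ii)
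preserves the distribution.

After (ii), an honest dealer's $\pi_H$ influences only internal values. Its
other packets are uniform and independent whatever its request. So (iii)
preserves the distribution too.
\end{proof}

\section{Proof of the main theorem}

\subsection{Coordination with the scheduler}

Robustness compares two plays with the same scheduler and the same
strategies for $T$. The next lemma lets us compare unrelated plays. It does
the job of Propositions~6.1 and~6.2 of ADGH and uses their signal. We add a
coin toss, because waking a player to look for the signal may itself change
the play.

\begin{lemma}\label{lem:glue}
Let $K\ne\emptyset$ and $T$ be disjoint, $\alpha\in\Out_d(T)$, and
$\beta\in\Out_d(K\cup T)$. There are a scheduler and strategies
$\vec\tau_T,\vec\tau_K$ in $\Gamma_d$ such that, with $T$ playing
$\vec\tau_T$ and the agents outside $K\cup T$ following
$\vec\sigma+\sigma_d$, a switch by $K$ from $\vec\sigma_K$ to $\vec\tau_K$
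changes the outcome by $(\beta-\alpha)/2$.
\end{lemma}

\begin{proof}
Fix strategies and schedulers that produce $\alpha$ and $\beta$, and fix
$j\in K$. Let $\gamma$ be the outcome of the $\alpha$-strategies under the
following scheduler. It gives $j$ an empty turn. It then runs the
$\alpha$-scheduler, hiding from it that turn and the messages sent in it,
until $j$ has had another turn. After that it uses round robin.

Under $\tau_j$, player $j$ sets aside whatever it receives in its first
turn, and \emph{signals} by sending itself a message, which $\sigma_j$
never does. Each other member of $K\cup T$ plays its $\alpha$-strategy,
unless its first turn brings a message from $j$. In that case it starts its
$\beta$-strategy in its next turn. The scheduler tosses a fair coin.

On heads, it runs the $\alpha$-scheduler. If $j$ signals in its first turn,
the scheduler returns the signal at once and switches to round robin. On
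getting the signal back at once, $j$ runs $\sigma_j$ on an empty turn and
then on the messages set aside, and continues with $\sigma_j$. This
reproduces the play that defines $\gamma$.

On tails, it runs the $\gamma$-scheduler, so $j$ goes first. If $j$
signals, the scheduler gives $j$ another empty turn before returning the
signal. Seeing this, $j$ writes to every other member of $K\cup T$, and
starts its $\beta$-strategy in its next turn. The scheduler delivers these
messages and starts the $\beta$-scheduler.

Each player uses the will of the strategy that it runs, applied to the
history given to that strategy. The outcome is $(\alpha+\gamma)/2$ if $K$
plays $\vec\sigma_K$, and $(\gamma+\beta)/2$ if $K$ plays $\vec\tau_K$.
\end{proof}

\subsection{The cheap-talk strategy}

Regard $\Omega$ as a cyclic group. We apply Section~\ref{sec:auto} to the
following automaton. It stores the mediator's memory, a buffer, a counter
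for each player, a sum $\omega\in\Omega$ (initially 0), and a set $G$ of
players (initially empty). A request from $i$ is of one of three kinds.
\begin{itemize}
\item A \emph{letter} $\mu\in M$ puts $(i,\mu)$ in the buffer, unless $i$
has already submitted $N$ letters.
\item A \emph{seed} $\omega'\in\Omega$ adds $\omega'$ to $\omega$ and $i$
to $G$.
\item A \emph{go} does nothing if $|G|\le f$. Otherwise the automaton
\emph{fires}. It runs one turn of $\sigma_d$ on the buffered messages with
randomness $\omega$, outputs to each player the list of messages addressed
to it, and empties the buffer. If $\sigma_d$ is not responsive, it also
resets $\omega$ and $G$.
\end{itemize}
All other outputs are empty lists. A responsive mediator has at most $nN+1$
turns here that it does not ignore. After enlarging $\Omega$ and its
memory, we may therefore assume that it draws all its randomness in its
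first turn.

A \emph{note} is a message from a player to itself. It holds a request, a
\emph{reply} (a message from the mediator), or a \emph{tick}. Under
$\vec\sigma_{\CT}$, player $i$ does the following in each turn, in order.
\begin{enumerate}
\item If this is not its first turn, and it receives a tick, a reply, or
nothing at all, then $i$ takes a \emph{step}. That is, it runs one turn of
$\sigma_i$ on the replies just received, makes the move of $\sigma_i$, if
any, and writes a letter note for each message that $\sigma_i$ sends.
Otherwise, $i$ writes a tick.
\item It submits the request in each request note just received, and writes
a go note for each one that is a letter or a seed.
\item It writes a note with a uniform seed if this is its first turn, or if
$\sigma_d$ is not responsive and $i$ has just received a seed note.
\item It continues the protocols of Section~\ref{sec:auto}, and writes a
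reply note for each message in each output that it obtains.
\end{enumerate}
Its will is that of $\sigma_i$, applied to its steps. There are infinitely
many steps, since every other turn produces a tick, whose delivery causes a
step.

\subsection{No outcome is added}

\begin{proposition}\label{prop:sound}
If $|C|\le f$, then $\Out_{\CT}(C)\subseteq\Out_d(C)$.
\end{proposition}

\begin{proof}
Fix strategies $\vec\tau_C$ and a scheduler $\sigma_e$ in $\Gamma_{\CT}$.
We construct strategies for $C$ and a scheduler $\sigma_e^*$ in $\Gamma_d$
with the same outcome.

The scheduler can converse with each $i\in C$. It starts by giving $i$ a
turn, in which $i$ sends itself a message. To ask question number $q$, it
gives $i$ exactly $q$ empty turns and then delivers all the messages that
$i$ has in transit to itself. Player $i$ gives answer number $q'\ge1$ by
sending itself $q'$ messages. In this way the scheduler can ask $i$ to run
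one turn of $\tau_i$ on specified cheap-talk messages, making the move of
$\tau_i$, if any, and reporting what $\tau_i$ sends. It can also ask $i$ to
send a given message to the mediator, or to report the last message from
the mediator. Player $i$ always complies. Its will is that of $\tau_i$,
applied to the history given to $\tau_i$.

Now $\sigma_e^*$ privately carries out a blind run, playing the parts of
$\sigma_e$ and of the honest players. It leaves blank the contents of the
honest players' letters, seeds, and replies, and the shares of $H$ in their
outputs. By (iii), it can deal for an honest player without knowing the
request. It knows the kind of each honest request and, by
Lemma~\ref{lem:deal}, the packets of each logged dealing by $C$. So it
knows the result of each unit-vector test, which letters are in the buffer,
and when the automaton fires. It turns to $\Gamma_d$ on three occasions.
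\begin{itemize}
\item When $i\in C$ has a turn, it asks $i$ to run $\tau_i$.
\item When an honest $i$ takes a step, it gives $i$ a turn, delivering the
mediator's messages that correspond to the replies received. It records a
blank letter for each message that $i$ sends.
\item When an entry that fires first enters an honest log, it has the
players in $C$ send their buffered letters to the mediator. It gives the
mediator a turn, delivering exactly the messages that correspond to the
buffer. It delivers the mediator's messages to $C$ one at a time and asks
for their contents. It now has the outputs for $C$ required by (i), and
knows the number of replies for each honest player.
\end{itemize}

With the blanks filled in, this is a blind run of the cheap-talk game,
except that the mediator uses its own randomness in place of $\omega$. This
does not affect the distribution. Whenever $\omega$ is used, $|G|>f$, so
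one of its summands is an honest player's seed, which in a blind run
influences nothing else. By Lemma~\ref{lem:blind}, for each type profile,
the entire histories of the strategies $\sigma_i$ ($i\notin C$) and
$\tau_i$ ($i\in C$) have the same joint distribution in the two games.
Hence so do the moves, including those made by wills or by default.

We must check that $\sigma_e^*$ is fair. Since $\sigma_e$ is fair, every
player gets infinitely many turns. Every output is obtained and every reply
note arrives, so all messages to players are delivered. Messages from $C$
to the mediator are delivered immediately. Every honest letter is logged,
and is buffered because of the bound $N$.

We claim that each honest letter or seed in the log is followed by a
firing. If not, $G$ is never reset after that entry. It then comes to
contain all honest players, since either it is never reset at all or they
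all keep submitting seeds. Consider the later of that entry and the honest
seed that brings the last honest player into $G$. Its dealer submits a go
afterwards, and this go fires, a contradiction.

So the mediator gets a first turn and all its messages. If it is not
responsive, it gets infinitely many turns. If it is responsive,
$\sigma_e^*$ intersperses infinitely many empty turns for it after the
first, which changes nothing. None of this depends on how the agents choose
their messages.
\end{proof}

\subsection{No outcome is lost}

\begin{proposition}\label{prop:complete}
$\Out_d(\emptyset)\subseteq\Out_{\CT}(\emptyset)$.
\end{proposition}

\begin{proof}
Given a scheduler $\sigma_e$ in $\Gamma_d$, we describe one in
$\Gamma_{\CT}$. It begins by giving each player an empty turn. To
\emph{release} a request note, it delivers that note alone, and then
delivers only messages between distinct players until none is in transit.
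No steps occur during a release. In the $p$th release, the number of
available labels reaches exactly $p$, so all players vote 1 in stage $p$.
Thus the release ends within a fixed number of messages, with the request
processed by everyone. The scheduler follows $\sigma_e$ turn by turn.
\begin{itemize}
\item If $\sigma_e$ gives player $i$ a turn with certain messages, it
delivers to $i$ the corresponding reply notes and all of $i$'s ticks.
Player $i$ takes the same turn of $\sigma_i$ as a step.
\item If $\sigma_e$ gives the mediator a turn with certain messages, it
releases the seed notes now in transit, then the corresponding letter
notes, and then the oldest go note, if there is one.
\end{itemize}
In the second case, $G$ contains all players once the seeds are released.
So the go fires, with the right buffer, and with fresh uniform randomness
if the mediator needs any. If there is no go note, then no seed or letter
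was just released. Then the mediator is responsive and this is an empty
turn after its first, which it would ignore.

The scheduler can identify the notes from the pattern. In this play, a turn
with a step produces only letters. Any other turn produces a tick, then the
go and seed notes that the scheduler knows to be due, and then replies.
Counting letters and replies gives the pattern that $\sigma_e$ would see.
So the steps and firings reproduce the play of $\Gamma_d$ under $\sigma_e$.

Since $\sigma_e$ is fair, every player has infinitely many turns, and all
letters, replies, and ticks are delivered. Since $\sigma_e$ gives the
mediator infinitely many turns, all seed and go notes are delivered too.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Part (a) follows from Proposition~\ref{prop:sound} with $C=\emptyset$ and
Proposition~\ref{prop:complete}.

For (b), fix a scheduler and $T$, $\vec\tau_T$, $K$, $\vec\tau_K$ in
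$\Gamma_{\CT}$ as in the definition of resilience. Let $\alpha$ be the
outcome when only $T$ deviates, and $\beta$ the outcome when $K$ deviates
too. By Proposition~\ref{prop:sound}, $\alpha\in\Out_d(T)$ and
$\beta\in\Out_d(K\cup T)$. By Lemma~\ref{lem:glue} and linearity, there is
a deviation by $K$ in $\Gamma_d$, against a fixed scheduler and fixed
strategies for $T$, that changes every conditional expected utility by
exactly half as much as $\vec\tau_K$ does in $\Gamma_{\CT}$. This holds for
all utilities $\vec u'$. So (strong) resilience in $\Gamma_d(\vec u')$
implies (strong) resilience in $\Gamma_{\CT}(\vec u')$. Immunity is trivial
for $T=\emptyset$, and otherwise follows from the same argument with
$(T,\emptyset)$ in place of $(K,T)$.

For (c), let $\sigma_d$ be responsive and let all players follow
$\vec\sigma_{\CT}$. There are $n$ seeds, at most $N$ letters and replies,
and at most $n+N$ go notes. So there are at most $2(n+N)$ requests, and the
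protocols of Section~\ref{sec:auto} send $O(n^2(n+N))$ messages in
expectation. A tick is written only in a first turn or in a turn that
delivers a message other than a tick. So the number of ticks is at most $n$
plus the number of other messages. Finally, if $N,c\ge n$, then
$n^2(n+N)\le2nNc$. \qed

\end{document}
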